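\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Tw}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eop}{\hfill $\blacksquare$ \medskip}
\title{Gaussian Fields with Sign Structure and Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sign structure on a transient symmetric Markov chain produces a Gaussian field with
interactions of both signs. We ask whether this field corresponds to an Ising spin glass.
For a chain on a finite connected planar graph, we give explicit Ising couplings with the
same signs for which the Ising partition function is a product of powers of Gaussian
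determinants, and the two models have the same correlations on the outer face. The
construction extends to a bijection between a convex set of precision matrices and the set
of all real couplings on the graph. We also obtain a spanning tree identity for the squared
partition function of every zero-field Ising model on such a graph. Without planarity, the
correlation matrix of the Gaussian field is still that of a $\pm 1$-valued field.
\end{abstract}

\section{Introduction}
Let $\mathbb{X} = \{X_t\}_{t \geq 0}$ be a Markov process on a countable set $\X$ with
symmetric generator $Q = ((q_{xy}))$. Following Khare \cite{khare}, we assume that every row
sum of $Q$ is negative, or that $Q$ is irreducible and some row sum is negative. Let $\Sg$
be a symmetric matrix of signs with unit diagonal, and let $H_t$ be the product of
$\Sg(x,y)$ over the jumps $x \to y$ made by time $t$. Khare studied the centered Gaussian
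field $\{Z_x^\Sg\}_{x \in \X}$ with covariance
$$
\Sigma^\Sg(x,y) = (-Q \circ \Sg)^{-1}(x,y) = {\bf E}_x \left[ \int_0^\infty
1_{\{X_s = y\}} H_s \, ds \right],
$$
where $\circ$ is the entrywise product.

The other standard model with interactions of both signs is the Ising spin glass. On a
finite graph $G = (\X,E)$ with couplings $J \in \mathbb{R}^E$, its partition function is
$$
\Z(J) = 2^{-|\X|} \sum_{\xi \in \{-1,1\}^\X} \exp \Big( \sum_{uv \in E} J_{uv} \xi_u \xi_v
\Big),
$$
and we write $\langle \cdot \rangle_J$ for the corresponding expectation. Is there an exact
relation between $Z^\Sg$ and a spin glass whose couplings have the signs $\Sg$? We show that
on a planar graph there is one. The couplings are found by varying the sign structure.

Until Section 5, $G$ is a finite connected simple graph with at least one edge, drawn in the
plane with outer face $o$, and $\mathbb{X}$ jumps only along its edges. Let $|f|$ be the
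length of the boundary walk of a face $f$. We identify $\eps \in \{-1,1\}^E$ with a sign
matrix, and say that it {\bf frustrates} $f$ if its product along this walk is $-1$. Let
$\Tw_f$ be the set of those $\eps$ which frustrate exactly $f$ and $o$ (no face if $f = o$).
For a symmetric matrix $M$ whose off-diagonal entries vanish outside $E$, put $M^\eps = M
\circ \eps$. We call $M$ {\bf admissible} if
$$
M^\eps \mbox{ is positive definite for every face } f \mbox{ and every } \eps \in \Tw_f.
$$
Every matrix $-Q \circ \Sg$ is admissible. For admissible $M$, $\eps \in \Tw_f$ and $x$ on
$f$, let
$$
\tau_f = \det M^\eps, \qquad \tau_x = \det \big( M^\eps \mbox{ without row and column } x
\big).
$$
These numbers depend only on $f$ and only on $x$, respectively (see Section 2). For an edge
$e = uv$ with the faces $f$ and $f'$ on its two sides, define $J_e = J_e(M)$ by
\begin{equation} \label{coupling}
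\sinh 2J_e = -2 M(u,v) \sqrt{\frac{\tau_u \tau_v}{\tau_f \tau_{f'}}}.
\end{equation}
If $M = -Q \circ \Sg$, then $J_e$ has the sign of $q_{uv} \Sg(u,v)$. Finally, for any
couplings $J$, put $\Z_f = \Z(\eps J)$ with $\eps \in \Tw_f$, and $\mu_f = \Z_f / \Z_o$.

\begin{thm} \label{main}
Let $M$ be admissible and let $J = J(M)$. Then
\begin{equation} \label{product}
\Z(J)^2 = \frac{1}{\tau_o} \, \prod_{x \in \X} \tau_x \, \prod_f \tau_f^{\,1 - |f|/2},
\end{equation}
where the last product includes $o$. Moreover $\mu_f = (\tau_o / \tau_f)^{1/2}$ for every
face $f$, and the centered Gaussian field $Z$ with covariance $M^{-1}$ satisfies
\begin{equation} \label{corr}
Corr(Z_x, Z_y) = \langle \xi_x \xi_y \rangle_J \quad \mbox{for all } x,y \mbox{ on } o.
\end{equation}
\end{thm}

The formula for $\mu_f$ says that changing the frustration of one bounded face multiplies
the Ising and the Gaussian partition functions by the same factor. When $M = -Q \circ \Sg$,
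identity (\ref{product}) expresses the free energy of the spin glass through the loops of
the Markov chain and the sign-process, see (\ref{loops}). Our second result shows that every
spin glass on $G$ is obtained from an admissible matrix, in essentially one way.

\begin{thm} \label{bij}
Let $\Omega$ be the set of admissible matrices with unit diagonal, which is a bounded open
convex subset of $\mathbb{R}^E$.
\begin{enumerate}
\item[(a)] The map $M \mapsto J(M)$ is a bijection from $\Omega$ onto $\mathbb{R}^E$. It is
real analytic, and so is its inverse.
\item[(b)] Fix $\Sg$. Every $J$ with $\Sg_e J_e \geq 0$ on all edges is of the form
$J(-Q \circ \Sg)$ if and only if $\Sg$ frustrates at most one bounded face.
\end{enumerate}
\end{thm}

The proof of (\ref{product}) passes through an identity for the Ising model alone. Let $J
\in \mathbb{R}^E$ be arbitrary, let $b$ lie on $o$, and put $m_x = \langle \xi_x \xi_b
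\rangle_J$. We prove that
\begin{equation} \label{trees}
\Z(J)^2 \prod_x m_x^2 \prod_f \mu_f^2 = \sum_T \; \prod_{e \in T} \frac{\sinh 2J_e}{2} \,
m_u m_v \; \prod_{e \notin T} \mu_f \mu_{f'}.
\end{equation}
Here $T$ runs over the spanning trees of $G$, and $u,v$ and $f,f'$ are the ends and the
sides of $e$.

Identity (\ref{corr}) cannot be extended to all pairs of states (Section 5.1). However, if
the spins are not required to form an Ising model, all the correlations can be matched, and
no geometric assumption is needed.

\begin{thm} \label{bell}
For every countable $\X$ and every $Q$ and $\Sg$ as in the first paragraph, there are
centered $\pm 1$-valued random variables $\{\xi_x\}_{x \in \X}$ with ${\bf E}[\xi_x \xi_y] =
Corr(Z_x^\Sg, Z_y^\Sg)$ for all $x,y \in \X$.
\end{thm}

Thus a sign structure never produces correlations which violate a Bell inequality. For three
states, the strict Bell inequalities characterize these fields up to scaling (Lemma
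\ref{three}).

\section{Preliminaries}
We begin with sign structures on $G$. Write $\eps^e$ for $\eps$ with the sign of the edge
$e$ reversed. Write $\eps^{(w)}$ for $\eps$ with the signs of all edges at the vertex $w$
reversed, and call this {\bf switching} at $w$. The following facts will be used repeatedly.
\begin{itemize}
\item If $e$ has sides $f,f'$ and $\eps \in \Tw_f$, then $\eps^e \in \Tw_{f'}$. The dual
graph is connected, so no $\Tw_f$ is empty.
\item If $\eps \in \Tw_f$, the product of $\eps$ along a simple cycle is $-1$ exactly when
the cycle separates $f$ from $o$. To see this, multiply over the faces inside the cycle.
\item Two elements of $\Tw_f$ therefore have the same product along every cycle, and so they
differ by switchings.
\end{itemize}

Switching at $w$ amounts to reversing $Z_w$ or $\xi_w$. It changes neither the principal
minors of $M^\eps$ nor $\Z(\eps J)$, so $\tau_f$ and $\Z_f$ are well defined. We can pass
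between any two faces at $x$ by crossing only edges at $x$, so $\tau_x$ is well defined too.
With $\Sigma^\eps = (M^\eps)^{-1}$, Cramer's rule gives
\begin{equation} \label{variance}
\Sigma^\eps(x,x) = \tau_x / \tau_f \quad \mbox{for } \eps \in \Tw_f \mbox{ and } x
\mbox{ on } f.
\end{equation}

The admissible matrices form an open convex cone. Our assumption on $Q$ makes $-Q$ positive
definite, and $z^T (-Q \circ \Sg \circ \eps) z \geq |z|^T (-Q) |z|$. Hence $-Q \circ \Sg$
lies in this cone.

A {\bf rescaling} of $M$ is a matrix $DMD$, where $D$ is diagonal with entries $d_x > 0$. It
multiplies $\tau_f$ by $(\det D)^2$ and $\tau_x$ by $(\det D)^2 / d_x^2$. So $J(M)$ is
unchanged. Euler's formula reads
\begin{equation} \label{euler}
\sum_f (2 - |f|) = 4 - 2|\X|,
\end{equation}
and it shows that the right side of (\ref{product}) is unchanged as well. Each admissible
matrix has exactly one rescaling with $\tau_x = \tau_o$ for all $x$. We call it
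{\bf normalized}.

We also need a fact about electrical networks. Let $e$ be an edge, directed from $b'$ to
$b$, with $o$ on its left and a face $g \neq o$ on its right. For positive weights $k$ on
the other edges, let $\T_0(k)$ be the total weight of the spanning trees of $G - e$. Let
$\F(k)$ be the total weight of its spanning forests with two components, one containing $b$
and the other $b'$. Below, $a$ denotes an edge directed from $u$ to $v$, with $f$ on its
left and $f'$ on its right.

\begin{lem} \label{network}
Let $\phi$ and $\theta$ be positive functions on the vertices and on the faces of $G$, with
$\phi_b \neq \phi_{b'}$ and $\theta_f - \theta_{f'} = 2 k_a (\phi_v - \phi_u)$ for all $a
\neq e$. Put $\tilde{k}_a = k_a \phi_u \phi_v / (\theta_f \theta_{f'})$. Then
$$
\frac{\T_0(\tilde{k})}{\T_0(k)} = \frac{\prod_x \phi_x^2 \prod_f \theta_f^{2-|f|}}
{\phi_b \phi_{b'} \theta_o \theta_g}, \qquad
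\frac{\T_0(\tilde{k})}{\F(\tilde{k})} = \frac{\theta_o - \theta_g}{2(\phi_{b'} - \phi_b)}
\cdot \frac{\phi_b \phi_{b'}}{\theta_o \theta_g}.
$$
\end{lem}

\noindent
{\it Proof} Call $(\alpha, \beta)$ a conjugate pair for the weights $k$ if $\beta_f -
\beta_{f'} = k_a (\alpha_v - \alpha_u)$ for all $a \neq e$. Summing around a vertex shows
that $\alpha$ is harmonic for $k$ outside $\{b,b'\}$. Summing around a face shows that
$\beta$ is harmonic for $1/k$ on the dual graph outside $\{o,g\}$. Summing around $b$, and
using Kirchhoff's formula for the effective conductance, we get
\begin{equation} \label{kirchhoff}
\frac{\T_0(k)}{\F(k)} = \frac{\beta_o - \beta_g}{\alpha_{b'} - \alpha_b}.
\end{equation}
Let $k'_a = k_a \phi_u \phi_v$. The pairs $(2\phi, \theta)$, $(-2/\phi, \theta)$ and
$(-2/\phi, -1/\theta)$ are conjugate for $k$, $k'$ and $\tilde{k}$ respectively. The third
pair gives the second assertion.

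By the matrix-tree theorem, $\F(k)$ is the determinant of the Laplacian of $k$ with the rows
and columns $b,b'$ removed. As $\phi$ is harmonic, multiplying this matrix on both sides by
$diag(\phi)$ gives the same matrix for $k'$. Hence $\F(k') = \F(k) \prod_{x \neq b,b'}
\phi_x^2$, and (\ref{kirchhoff}) gives
$$
\T_0(k') = \T_0(k) \, \frac{\prod_x \phi_x^2}{\phi_b \phi_{b'}}.
$$
By planar duality, $\T_0(k') = \F^*(1/k') \prod_{a \neq e} k'_a$, where $\F^*$ counts the
two-component spanning forests of the dual graph which separate $o$ from $g$. The same holds
for $\tilde{k}$. Since $\theta$ is harmonic for $1/k'$, the preceding argument gives
$\F^*(1/\tilde{k}) = \F^*(1/k') \prod_{f \neq o,g} \theta_f^2$. Also $\prod_{a \neq e}
\tilde{k}_a / k'_a = \theta_o \theta_g \prod_f \theta_f^{-|f|}$. Multiplying these factors
proves the first assertion. \eop

\section{History}
Dynkin's construction \cite{dynkin} is the case $\Sg \equiv 1$. After Khare \cite{khare},
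Kassel and L\'evy \cite{kassellevy} proved isomorphism theorems for general connections, and
Lupu \cite{lupu2} related the signed field to a topological conditioning of the unsigned
one. The ratios $(\tau_o/\tau_f)^{1/2}$ occur as one-point functions of a loop soup spin
field in \cite{bcl}. Given its absolute values, the signs of a Gaussian Markov field form an
Ising model with random couplings; see Lupu \cite{lupu1} and Forsstr\"om and Steif
\cite{fs}. Those spins have correlation $\frac{2}{\pi} \arcsin \rho$ when the field has
correlation $\rho$, whereas ours have correlation $\rho$.

The closest predecessors of (\ref{product}) and (\ref{trees}) are due to de Tili\`ere
\cite{dt1, dt2} and to Boutillier, de Tili\`ere and Raschel \cite{bdtr}. They identify the
squared Ising partition function, up to an explicit factor, with a partition function of
spanning trees or rooted forests. Their graphs are isoradial and their couplings are the
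$Z$-invariant ones, which leads to local weights. We allow any finite connected planar graph
and any real couplings, and our weights are not local. Dub\'edat's bosonization
\cite{dubedat} holds on general planar graphs, but its field is a dimer height function and
is not Gaussian. Lis \cite{lis} and Galashin and Pylyavskyy \cite{gp} studied the boundary
correlations of planar ferromagnets through total positivity, and \cite{gp} points out an
analogy with electrical networks.

Several ingredients are classical. The $\mu_f$ are the disorder correlations of Kadanoff and
Ceva \cite{kc}. On the Ising side, (\ref{edge}) below is the propagation equation for their
fermions, see \cite{cck}. Writing $\sinh^2 2J_e$ as a ratio of vertex and face variables is
Kashaev's parametrization, see \cite{kp}. Reciprocal relations between bosonic and fermionic
tau functions appear, in the continuum, in the work of Sato, Miwa and Jimbo \cite{smj}.
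Lemma \ref{quadratic} is a form of the quadratic identities of McCoy and Wu \cite{mw} and
Perk \cite{perk}. We prove it with the switching argument of \cite{ghs}, in the manner of
\cite{adtw}, to fix the signs.

Theorem \ref{bell} is a statement about membership in the cut polytope \cite{hm}. For the
transient simple random walk on $\mathbb{Z}^d$ it follows from the stationary voter model
\cite{hl}, which has a signed version \cite{gls}. Our construction is a conditional linear
family in the sense of Qaqish \cite{qaqish}. Such families need not exist in general. The
point is that Khare's prediction formula guarantees existence once the states are suitably
ordered.

\section{The Correspondence on a Planar Graph}

\subsection{Moving a frustrated face}
Let $M$ be admissible, let $J = J(M)$, and fix $x \in \X$. Write $W_J(x,y) = \Z(J) \langle
\xi_x \xi_y \rangle_J$. Consider functions $\psi(\eps,v)$, defined whenever $\eps \in \Tw_f$
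and $v$ lies on $f$ for some face $f$, which satisfy
\begin{eqnarray}
\psi(\eps^e, u) &=& \cosh (2J_e) \, \psi(\eps,u) - \eps_e \sinh (2J_e) \, \psi(\eps,v),
\label{edge} \\
\psi(\eps^{(w)}, v) &=& (-1)^{1_{\{w = x\}} + 1_{\{w = v\}}} \, \psi(\eps,v). \label{switch}
\end{eqnarray}
Here $e = uv$ is any edge on $f$, with its ends in either order, and $w$ is any vertex.

\begin{lem} \label{solutions}
The functions
$$
\psi_1(\eps,v) = \frac{\Sigma^\eps(x,v)}{\sqrt{\Sigma^\eps(v,v)}}, \qquad
\psi_2(\eps,v) = W_{\eps J}(x,v)
$$
both satisfy (\ref{edge}) and (\ref{switch}).
\end{lem}

\noindent
{\it Proof} Relation (\ref{switch}) follows by reversing $Z_w$ or $\xi_w$. Reversing the
sign of $e$ multiplies the Ising weight by $\cosh 2J_e - \eps_e \xi_u \xi_v \sinh 2J_e$.
This proves (\ref{edge}) for $\psi_2$.

Let $U = \{u,v\}$, and let $(\alpha,\beta) = \Sigma^\eps_{xU} (\Sigma^\eps_{UU})^{-1}$ be
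the coefficients for predicting the field at $x$ from its values on $U$. This is a
coordinate vector if $x \in U$, and is row $x$ of $-(M^\eps_{U^c U^c})^{-1} M^\eps_{U^c U}$
otherwise. So it is the same for $\eps$ and $\eps^e$. The Schur complement
$(\Sigma^\eps_{UU})^{-1}$ is positive definite, and we write it as
$$
\begin{pmatrix} p_1 & -\sqrt{p_1 p_2} \tanh \lambda \\
-\sqrt{p_1 p_2} \tanh \lambda & p_2 \end{pmatrix}.
$$
For $\eps^e$ it has the same form, with the same $p_1, p_2$, and with $\lambda$ replaced by
$\lambda'$, where $\sqrt{p_1 p_2} \, (\tanh \lambda - \tanh \lambda') = -2 \eps_e M(u,v)$.
Inverting, we find
$$
\Sigma^\eps(u,u) = \frac{\cosh^2 \lambda}{p_1}, \quad
\Sigma^\eps(v,v) = \frac{\cosh^2 \lambda}{p_2}, \quad
\Sigma^\eps(u,v) = \frac{\sinh \lambda \cosh \lambda}{\sqrt{p_1 p_2}}.
$$
This gives
$$
\psi_1(\eps,u) = \frac{\alpha \cosh \lambda}{\sqrt{p_1}} + \frac{\beta \sinh
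\lambda}{\sqrt{p_2}}, \qquad
\psi_1(\eps,v) = \frac{\alpha \sinh \lambda}{\sqrt{p_1}} + \frac{\beta \cosh
\lambda}{\sqrt{p_2}},
$$
and likewise for $\eps^e$ and $\lambda'$. Hence,
$$
\psi_1(\eps^e,u) = \cosh(\lambda - \lambda') \, \psi_1(\eps,u) - \sinh(\lambda - \lambda')
\, \psi_1(\eps,v).
$$
Finally, by (\ref{variance}) and (\ref{coupling}),
\begin{eqnarray*}
\sinh(\lambda - \lambda') &=& (\tanh \lambda - \tanh \lambda') \cosh \lambda \cosh
\lambda' \\
&=& -2 \eps_e M(u,v) \sqrt{\Sigma^\eps(u,u) \, \Sigma^{\eps^e}(v,v)} \;=\; \eps_e \sinh
2J_e.
\end{eqnarray*}
So $\lambda - \lambda' = 2 \eps_e J_e$, which proves (\ref{edge}) for $\psi_1$. \eop

\begin{lem} \label{proportional}
The number $\tau_f \Z_f^2$ does not depend on $f$. For $\eps \in \Tw_f$, $v$ on $f$ and
$x \in \X$,
\begin{equation} \label{column}
\Sigma^\eps(x,v) = \frac{\sqrt{\tau_x \tau_v}}{\tau_f} \, \langle \xi_x \xi_v
\rangle_{\eps J}.
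\end{equation}
\end{lem}

\noindent
{\it Proof} First consider the system (\ref{edge}), (\ref{switch}) with $J = 0$. Start in a
face at $v$ and cross all the edges at $v$ in cyclic order. This turns $\eps$ into
$\eps^{(v)}$, and by (\ref{edge}) it does not change the value of $\psi(\cdot,v)$. By
(\ref{switch}), $\psi(\eps,v) = 0$ for $v \neq x$. The value $\psi(\eps,x)$ is unchanged by
switchings and by crossing edges at $x$, so it is constant. Thus the solution space has
dimension at most one.

The rank of a finite linear system cannot drop under a small perturbation. So the dimension
is at most one for all $J$ near $0$, and hence for all $M$ near the identity. For these $M$,
every $2 \times 2$ minor of the pair $(\psi_1, \psi_2)$ vanishes. The minors are real
analytic on the convex cone of admissible matrices, so they vanish on the whole cone.

Since $\psi_2(\eps,x) > 0$, we conclude that $\psi_1 = c_x \psi_2$ for some constant $c_x$.
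Taking $v = x$ gives $\sqrt{\tau_x / \tau_f} = c_x \Z_f$ for every face $f$ at $x$. So
$\tau_f \Z_f^2$ is the same for faces which share a vertex, and therefore for all faces. It
follows that $c_x = \sqrt{\tau_x / \tau_f} \, / \Z_f$ for every face $f$. Together with
(\ref{variance}), this gives (\ref{column}). \eop

Lemma \ref{proportional} gives the formula for $\mu_f$ in Theorem \ref{main}. With $f = o$
and $\eps \equiv 1$, it also gives (\ref{corr}).

\subsection{The inverse map}
Suppose that $M$ is normalized and $J = J(M)$. Then (\ref{coupling}) and Lemma
\ref{proportional} give
\begin{equation} \label{offdiag}
M(u,v) = - \frac{\sinh 2J_e}{2 \mu_f \mu_{f'}}
\end{equation}
for each edge $e = uv$ with sides $f,f'$. They also give, for $\eps \in \Tw_f$, $v$ on $f$
and $y \in \X$,
\begin{equation} \label{green}
\mu_f^2 \sum_x M^\eps(y,x) \, \langle \xi_x \xi_v \rangle_{\eps J} = 1_{\{y = v\}}.
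\end{equation}
In particular,
\begin{equation} \label{diag}
M(v,v) = \mu_f^{-2} - \sum_{x \neq v} M^\eps(v,x) \, \langle \xi_x \xi_v \rangle_{\eps J}.
\end{equation}
For each $v$, choose once and for all a face $f$ at $v$ and an $\eps \in \Tw_f$. Then
(\ref{offdiag}) and (\ref{diag}) define a symmetric matrix for every $J \in \mathbb{R}^E$.
Call it $N(J)$. It is real analytic in $J$, and $N(0) = I$.

\medskip
\noindent
{\it Proof of Theorem \ref{bij}} (a) For $M \in \Omega$, we have just seen that $N(J(M))$ is
the normalized rescaling of $M$. So the map is one-to-one. By (\ref{coupling}), its
derivative at $I$ is minus the identity, so its image contains a neighborhood of $0$. For
$J$ in this neighborhood, $N(J)$ satisfies all the equations (\ref{green}). By analyticity,
it satisfies them for every $J \in \mathbb{R}^E$.

We claim that $N(J)^\eps$ is nonsingular for all $J$, all $f$ and all $\eps \in \Tw_f$.
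Suppose that $N(J)^\eps z = 0$. Multiplying (\ref{green}) by $z_y$ and summing over $y$
shows that $z$ vanishes at every vertex of $f$. If $e$ is an edge on $f$, then $z$ vanishes
at both its ends, so $N(J)^{\eps^e} z = 0$. The same argument now applies to the face on the
other side of $e$. The dual graph is connected, so $z = 0$.

Since $N(0) = I$, continuity of the eigenvalues shows that $N(J)$ is admissible for every
$J$. The identity $J(N(J)) = J$ holds near $0$, and so it holds everywhere by analyticity.
Rescaling $N(J)$ to unit diagonal gives the required inverse.

(b) The number of frustrated faces is always even. So $\Sg$ frustrates at most one bounded
face if and only if $\Sg \in \Tw_f$ for some $f$. Suppose this holds, and let $\Sg_e J_e
\geq 0$ for all $e$. Then $L = N(J) \circ \Sg$ is positive definite with nonpositive
off-diagonal entries. Its inverse therefore has nonnegative entries, and $h = L^{-1}
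{\bf 1}$ is positive. The matrix $Q = -diag(h) \, L \, diag(h)$ is a symmetric generator
with row sums $-h_x < 0$, and $J(-Q \circ \Sg) = J$.

Now suppose that $\Sg$ lies in no $\Tw_f$. Let $A$ be the adjacency matrix of $G$, let
$\Lambda$ be its largest eigenvalue, and put $M = I - \Lambda^{-1} A \circ \Sg$. Suppose
that $z^T M^\eps z \leq 0$ for some $z \neq 0$ and $\eps \in \Tw_f$. Then $|z|$ is a Perron
vector of $A$, and $\eps_{uv} \Sg_{uv} z_u z_v > 0$ on every edge. So $\Sg$ differs from
$\eps$ by switchings, a contradiction. Hence $M$ is admissible, and $J(M)$ has the signs
$\Sg$. But $M \circ \Sg$ is singular, so $M$ is not a rescaling of any $-Q \circ \Sg$. By
(a), $J(M)$ is not of the form $J(-Q \circ \Sg)$. \eop

\subsection{The partition function}
As in Section 2, let $e$ be directed from $b'$ to $b$ with $o$ on its left, and let $a \neq
e$ be directed from $u$ to $v$ with $f$ on its left and $f'$ on its right. Write $W = W_J$
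and $\partial_e = \partial / \partial J_e$.

\begin{lem} \label{quadratic}
For every $J \in \mathbb{R}^E$,
$$
\Z_{f'} \, \partial_e \Z_f - \Z_f \, \partial_e \Z_{f'} = \sinh (2J_a) \, \big[ W(u,b)
W(v,b') - W(v,b) W(u,b') \big].
$$
\end{lem}

\noindent
{\it Proof} Reversing the sign of $a$ gives $\Z_{f'} = \cosh(2J_a) \Z_f - \sinh(2J_a)
\partial_a \Z_f$. So it is enough to prove
\begin{equation} \label{wick}
\Z_f \, \partial_a \partial_e \Z_f - \partial_a \Z_f \, \partial_e \Z_f = W(u,b) W(v,b') -
W(v,b) W(u,b').
\end{equation}
Fix $\eps \in \Tw_f$ and compare the coefficients of $\prod_{d \in E} J_d^{n_d} / n_d!$.
Regard $\bn = (n_d)$ as a multigraph. Both coefficients vanish unless its set of odd
vertices is $\{u\} \triangle \{v\} \triangle \{b\} \triangle \{b'\}$, so assume this. Let
$K$ be the number of edge subsets of $\bn$ with all degrees even. The number of edge subsets
with odd vertices $\{x\} \triangle \{y\}$ is $K 1_{\{x \leftrightarrow y\}}$, where
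$\leftrightarrow$ denotes connection in $\bn$. Hence the two coefficients are
$$
K \, \eps_a \eps_e \prod_d \eps_d^{n_d} \, \big( 1 - 1_{\{u \leftrightarrow v\}} \big)
\qquad \mbox{and} \qquad K \big( 1_{\{u \leftrightarrow b\}} - 1_{\{v \leftrightarrow b\}}
\big).
$$
Both vanish if $u \leftrightarrow v$.

Otherwise, by parity, the component of $u$ contains one of $b,b'$ and the component of $v$
contains the other. Choose a simple path, possibly of length zero, for each of these two
connections. The rest of $\bn$ has even degrees, so it splits into doubled edges and simple
cycles. A cycle separating $f$ from $o$ would meet both paths, which is impossible. Thus the
product of $\eps$ over the rest of $\bn$ is $1$. It follows that $\eps_a \eps_e \prod_d
\eps_d^{n_d}$ is the product of $\eps$ along the simple cycle formed by $a$, $e$ and the two
paths.

Traverse this cycle so that $e$ runs from $b'$ to $b$. Then $o$ is on the left. If $u
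\leftrightarrow b$, the edge $a$ is traversed from $u$ to $v$, so $f$ is also on the left
and the product is $1$. If $v \leftrightarrow b$, then $f$ is on the right and the product
is $-1$. This proves (\ref{wick}). \eop

\noindent
{\it Proof of (\ref{product}) and (\ref{trees})} We may take $M = N(J)$, so that $\tau_x =
\tau_o$ and $\tau_f = \tau_o / \mu_f^2$. By (\ref{euler}), identity (\ref{product}) becomes
\begin{equation} \label{determinant}
\det N(J) = \Z(J)^2 \prod_f \mu_f^{2 - |f|}.
\end{equation}
By analyticity it suffices to prove (\ref{determinant}) and (\ref{trees}) when all couplings
are positive. Then $W(x,y) > 0$ for all $x,y$. For any $b$ on $o$, give each edge the weight
$$
c_a = \frac{\sinh 2J_a}{2} \cdot \frac{W(u,b) W(v,b)}{\Z_f \Z_{f'}} = -N(J)(u,v) \, m_u m_v,
$$
and let $\T(c)$ be the total weight of the spanning trees of $G$. By (\ref{green}) with
$f = o$, the matrix $diag(m) N(J) \, diag(m)$ has row sums $1_{\{x = b\}}$. So it is the
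Laplacian of $c$ with $1$ added at $(b,b)$, and the matrix-tree theorem gives $\det N(J)
\prod_x m_x^2 = \T(c)$. Using (\ref{euler}) again, we see that (\ref{determinant}) is
equivalent to
\begin{equation} \label{goal}
\T(c) = \prod_{x \neq b} W(x,b)^2 \, \prod_f \Z_f^{2 - |f|}.
\end{equation}
In particular, if (\ref{goal}) holds for one $b$ on $o$, it holds for all. Multiplying
(\ref{goal}) by $\prod_f \mu_f^{|f|}$ gives (\ref{trees}).

We prove (\ref{goal}) by induction on the number of faces. If $G$ is a tree, then $\Z(J) =
\prod_a \cosh J_a$. Direct its edges away from $b$. Then $m_v = m_u \tanh J_a$, so $c_a =
m_v^2 \cosh^2 J_a$. Hence $\T(c) = \Z(J)^2 \prod_x m_x^2$, as required.

If $G$ is not a tree, choose an edge $e$ between $o$ and a face $g \neq o$, and name its
ends $b,b'$ as in Section 2. A superscript $0$ will indicate that $J_e$ is set to $0$. Then
$\Z_o^0 = \Z_g^0$. The graph $G - e$ is connected, and its outer face has length $|o| + |g|
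- 2$. So the induction hypothesis reads
\begin{equation} \label{hypothesis}
\T_0(c^0) = \prod_{x \neq b} W^0(x,b)^2 \, \prod_f (\Z_f^0)^{2 - |f|},
\end{equation}
where the last product is over the faces of $G$. Let $t = \tanh J_e$ and $r = \langle \xi_b
\xi_{b'} \rangle^0$, both of which lie in $(0,1)$. Define the positive numbers
$$
\phi_x = 1 + t \, \frac{W^0(x,b')}{W^0(x,b)}, \qquad
\theta_f = 1 + t \, \frac{(\partial_e \Z_f)^0}{\Z_f^0}.
$$
Expanding the weight of the edge $e$ gives
\begin{equation} \label{update}
W(x,b) = \cosh (J_e) \, W^0(x,b) \, \phi_x, \qquad \Z_f = \cosh (J_e) \, \Z_f^0 \,
\theta_f.
\end{equation}
Note that $\phi_b = \theta_o = 1 + tr$, $\phi_{b'} = 1 + t/r$ and $\theta_g = 1 - tr$.

Lemma \ref{quadratic} at $J_e = 0$ says that $\theta_f - \theta_{f'} = 2 c_a^0 (\phi_v -
\phi_u)$ for $a \neq e$. By (\ref{update}), $c_a = c_a^0 \phi_u \phi_v / (\theta_f
\theta_{f'})$. So Lemma \ref{network} applies with $k = c^0$ and $\tilde{k} = c$. From its
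second assertion and the definition of $c_e$,
$$
\frac{\T_0(c)}{\F(c)} = \frac{r^2}{1 - r^2} \cdot \frac{\phi_b \phi_{b'}}{\theta_o
\theta_g}, \qquad c_e = \frac{tr}{1 - t^2} \cdot \frac{\phi_b \phi_{b'}}{\theta_o \theta_g}.
$$
Since $\T(c) = \T_0(c) + c_e \F(c)$, it follows that
$$
\frac{\T(c)}{\T_0(c)} = 1 + \frac{t(1 - r^2)}{r(1 - t^2)} = \frac{(r + t)(1 - tr)}{r(1 -
t^2)} = \phi_{b'} \theta_g \cosh^2 J_e.
$$
The first assertion of Lemma \ref{network}, with $\phi_b = \theta_o$, now gives
$$
\frac{\T(c)}{\T_0(c^0)} = \cosh^2 (J_e) \prod_{x \neq b} \phi_x^2 \, \prod_f \theta_f^{2 -
|f|}.
$$
By (\ref{update}) and (\ref{euler}), this is also the ratio of the right sides of
(\ref{goal}) and (\ref{hypothesis}). This completes the induction, and with it the proof of
Theorem \ref{main}. \eop

\subsection{The free energy in terms of the Markov chain}
Let $M = -Q \circ \Sg$. Let $\{Y_k\}$ be the jump chain of $\mathbb{X}$, with transition
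matrix $P$ and jump times $S_k$. For a closed walk $\gamma$, let $s$ be the function equal
to $1$ or $-1$ according as the winding number of $\gamma$ is even or odd. It is constant on
each component $R$ of the complement of $\gamma$. It takes a common value $s(a)$ on the two
sides of an edge $a$ which is traversed an even number of times. Put
$$
\iota(\gamma) = 1 - \sum_R s(R) + \sum_a s(a),
$$
where $a$ runs over the edges traversed a positive even number of times. This integer
depends only on the walk. We claim that
\begin{equation} \label{loops}
\log \Z(J(M)) = \sum_{k \geq 2} \frac{1}{2k} \sum_{x \in \X} {\bf E}_x \left[ 1_{\{Y_k =
x\}} \, H_{S_k} \, \iota(Y_0, \ldots, Y_k) \right].
\end{equation}

To prove this, rescale $M$ to unit diagonal. The $\tau$'s are then principal minors of the
matrices $I - P \circ \Sg \circ \eps$. Take logarithms in (\ref{product}) and use $\log \det
(I - B) = -\sum_k tr(B^k)/k$, which converges absolutely because $P$ has spectral radius
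less than $1$. The product of $\eps \in \Tw_f$ along $\gamma$ is $s(f)$. We obtain
(\ref{loops}) with $\iota(\gamma)$ replaced by
$$
1 - \sum_{x \notin \gamma} s(x) + \frac{1}{2} \sum_f |f| \, s(f) - \sum_f s(f).
$$
The third term is the sum of $s(a)$ over all edges traversed an even number of times, zero
included. Each $R$ is an open disc on the sphere, so the vertices, edges and faces of $G$
inside it have alternating count $1$. Grouping them by $R$ gives $\iota(\gamma)$.

\subsection{An Example: Ornstein-Uhlenbeck Process on a Cycle}
Let $G$ be a cycle of length $n$, with inner face $g$. For $0 < \rho < 1$, take $q_{xx} =
-(1 + \rho^2)$ and $q_{xy} = \rho$ on the edges. Let $\delta$ be the product of $\Sg$ around
the cycle. Then
$$
\tau_o = (1 - \delta \rho^n)^2, \qquad \tau_g = (1 + \delta \rho^n)^2, \qquad \tau_x =
\frac{1 - \rho^{2n}}{1 - \rho^2}.
$$
Formula (\ref{coupling}) gives $\tanh J_e = \Sg_e \rho$, and (\ref{product}) gives
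$$
\Z(J) = (1 - \rho^2)^{-n/2} (1 + \delta \rho^n).
$$
This agrees with the familiar value $\prod_e \cosh J_e + \prod_e \sinh J_e$.

\section{An Algorithm for Constructing Spins without Planarity}
We now let $\X$ be countable, with no restriction on the transitions. Write $\sigma_x^2 =
\Sigma^\Sg(x,x)$. Khare's prediction formula \cite[equation (5)]{khare} states that for a
finite set $A$ and $y \notin A$,
$$
{\bf E}[Z_y^\Sg \mid Z_x^\Sg, \, x \in A] = \sum_{x \in A} {\bf E}_y \left[ 1_{\{X_{R_A} =
x\}} H_{R_A} \right] Z_x^\Sg,
$$
where $R_A$ is the hitting time of $A$. The absolute values of these coefficients have sum
at most $1$. Given finitely many states, we proceed as follows.
\begin{enumerate}
\item List the states as $x_1, \ldots, x_n$, so that $\sigma_{x_1} \leq \cdots \leq
\sigma_{x_n}$.
\item For each $k$, let $\beta_{kj}$, $j < k$, be the coefficients for predicting the field
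at $x_k$ from its values at $x_1, \ldots, x_{k-1}$.
\item For $k = 1, \ldots, n$ in turn, choose $\xi_{x_k} \in \{-1,1\}$ with conditional mean
$$
\sum_{j < k} \beta_{kj} \frac{\sigma_{x_j}}{\sigma_{x_k}} \, \xi_{x_j}
$$
given the earlier spins.
\end{enumerate}

\noindent
{\it Proof of Theorem \ref{bell}} Because of the ordering in step 1, the mean in step 3 lies
in $[-1,1]$. So the spins are well defined, and by induction they are centered. Suppose that
the first $k-1$ spins have the required correlations. Then for $i < k$,
$$
{\bf E}[\xi_{x_k} \xi_{x_i}] = \frac{\sum_{j < k} \beta_{kj} \Sigma^\Sg(x_j,x_i)}
{\sigma_{x_k} \sigma_{x_i}} = \frac{\Sigma^\Sg(x_k,x_i)}{\sigma_{x_k} \sigma_{x_i}},
$$
since the prediction error at $x_k$ is uncorrelated with $Z_{x_i}^\Sg$. This settles the
case of finitely many states. If $\X$ is infinite, apply the construction to finite sets
increasing to $\X$, and put independent fair signs elsewhere. The space $\{-1,1\}^\X$ is
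compact, and any weak limit point of these laws has the required properties. \eop

For three states there is a converse.

\begin{lem} \label{three}
A $3 \times 3$ correlation matrix $((\rho_{ij}))$ is the correlation matrix of some $Z^\Sg$
on three states if and only if
$$
1 + \rho_{12} \xi_1 \xi_2 + \rho_{13} \xi_1 \xi_3 + \rho_{23} \xi_2 \xi_3 > 0 \quad
\mbox{for all } \xi \in \{-1,1\}^3.
$$
\end{lem}

\noindent
{\it Proof} If a law on $\{-1,1\}^3$ is symmetric under $\xi \mapsto -\xi$ and has
correlations $\rho_{ij}$, the left side is $8$ times the probability of $\xi$. So necessity
follows from (\ref{corr}) for the triangle. Conversely, if the inequalities hold, they
define a positive symmetric law with these correlations. Its logarithm is an even function
of three spins, so it is an Ising model on the triangle. The triangle has only one bounded
face, so Theorem \ref{bij}(b) and (\ref{corr}) provide $Q$ and $\Sg$. \eop

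\subsection{An Example with No Matching Ising Model}
The spins of Theorem \ref{bell} cannot always be taken to form an Ising model on the
transition graph, even if that graph is planar. Take five states $u,v,x_1,x_2,x_3$, with
each $x_i$ joined to $u$ and to $v$. The two edges at $x_i$ have rate $1$ for $i = 1,2$ and
rate $2$ for $i = 3$. The only negative transition is between $x_3$ and $v$. Let the
diagonal entries of $-Q$ be $5,5,4,4,8$, in the order listed.

The Schur complement of $-Q \circ \Sg$ on $\{u,v\}$ is $4I$, so $Z_u^\Sg$ and $Z_v^\Sg$ are
independent. The correlations $(\alpha_i, \beta_i)$ of $Z_{x_i}^\Sg$ with them are
$$
(\alpha_1,\beta_1) = (\alpha_2,\beta_2) = \frac{(1,1)}{\sqrt{18}}, \qquad
(\alpha_3,\beta_3) = \frac{(1,-1)}{\sqrt{10}}.
$$
Suppose that a zero-field Ising model on this graph has the same correlations, with
couplings $K_i$ on $x_i u$ and $L_i$ on $x_i v$. The conditional mean $\tanh(K_i \xi_u + L_i
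\xi_v)$ of $\xi_{x_i}$ is odd, hence linear in $(\xi_u,\xi_v)$. It must therefore equal
$\alpha_i \xi_u + \beta_i \xi_v$, so that $\tanh(K_i \pm L_i) = \alpha_i \pm \beta_i$. Since
$\xi_u$ and $\xi_v$ are uncorrelated, we also have $\prod_i \cosh(K_i + L_i) = \prod_i
\cosh(K_i - L_i)$. Hence,
$$
\prod_i \big( 1 - (\alpha_i + \beta_i)^2 \big) = \prod_i \big( 1 - (\alpha_i - \beta_i)^2
\big).
$$
The left side is $49/81$ and the right side is $3/5$, a contradiction. So no choice of
couplings extends (\ref{corr}) to all pairs of states.

\end{document}
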